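# The set covering formulation of graph coloring: lower bounds for branch-cut-and-price on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study branch-and-cut algorithms for the formulation of graph coloring with one variable per maximal stable set. Pricing is free, and all split disjunctions and split cuts are allowed, with no bound on their coefficients. For every fixed $0<p<1-e^{-2}$, we prove that with high probability such an algorithm needs $2^{n^{\Omega(1)}}$ branchings and cuts to determine the chromatic number of $G(n,p)$. For all $n$ outside a set of density zero, as many are needed to close any fixed positive fraction of the gap between the fractional chromatic number and the chromatic number. The bound persists if the algorithm first branches on pairs of vertices. It follows from a lower bound for sparse set covering instances in which small sets of rows expand, proved by a geometric argument. For the set packing formulation we obtain a weaker result, limited to clique and odd hole inequalities.

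**Keywords:** Graph coloring, set covering, random graphs, cutting planes, branch-cut-and-price

## 1 Introduction

A *coloring* of a graph $G=(V,E)$ is a partition of $V$ into stable sets, and the *chromatic number* $\chi(G)$ is the least number of sets needed. Many exact algorithms, from that of Mehrotra and Trick [MT96] to the recent one of [ZBFW26], treat this as the problem of covering $V$ by maximal stable sets. The linear relaxation, solved by column generation, gives the *fractional chromatic number* $\chi_f(G)$.

Hansen, Labbé and Schindl [HLS05] tried to strengthen this bound by cutting planes. They found facets of the covering formulation and of a packing formulation, and tested several families of cuts. The bound usually rose by less than $0.1$. This leaves open whether better cuts or branching rules could close the gap on typical graphs. We show that, asymptotically, split cuts and split disjunctions on the covering formulation cannot do so efficiently. The result applies to random graphs of any fixed density below $1-e^{-2}\approx0.86$, which includes the three densities tested in [HLS05].

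The proof system behind these algorithms is known as Stabbing Planes [BFI+18]. Superpolynomial size bounds were first obtained for programs with exponentially many constraints [DT20, DDM21] and for disjunctions with small coefficients [FGI+21]. Gläser and Pfetsch [GP23] removed both restrictions by interpolation, for the clique-coloring program (in which the graph is itself a variable) and for random CNFs of logarithmic width. On random graphs, lower bounds are known for Zykov's algorithm [McD79], for sum-of-squares relaxations of coloring of logarithmic degree [KM21], and for cutting plane proofs for the binary encoding of cliques at densities tending to one [dREG+26]. None of these applies to the covering formulation, whose relaxation already certifies $\chi(G)\ge |V|/\alpha(G)$ and is within a factor $1+o(1)$ of the optimum. To our knowledge, no superpolynomial bound with general cuts was known for it on random graphs.

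In Section 2 we define the model and state the two theorems. In Section 3 we show how to round points of a subpolytope of the covering polytope while preserving given linear equations. In Section 4 we combine this with Gaussian halfspace depth to prove the lower bound for set covering. Random graphs are treated in Section 5, and Section 6 concludes.

## 2 Notations and formulations

A covering instance has a set $V$ of *rows* and a family $\mathcal S$ of $N$ subsets of $V$, the *columns*. For $U\subseteq V$, let $\Gamma(U)$ be the set of columns meeting $U$, and for $A\subseteq\mathcal S$ let $x(A)=\sum_{S\in A}x_S$. The covering problem is
$$\min\ x(\mathcal S)\quad\text{s.t.}\quad x(\Gamma(v))\ge1\ \ \forall v\in V,\qquad x\in\{0,1\}^N .$$
When $\mathcal S$ consists of the maximal stable sets of a graph, this is the formulation $GC(Cov)$. Let $P(t)$ be the set of points of the linear relaxation with $x(\mathcal S)\le t$.

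A *branching tree* is a binary tree in which each internal node has outgoing edges labelled $a\cdot x\le b$ and $a\cdot x\ge b+1$, for some $a\in\mathbb Z^N$ and $b\in\mathbb Z$. Its *size* is its number of internal nodes. The labels on the path to a node $v$ define a polyhedron $Q_v$. The tree *refutes* a set if no leaf polyhedron meets that set. A branch-and-bound run that establishes the optimum $\chi$ refutes $P(\chi-1)$.

Cuts fit this model. Let $c\cdot x\le c_0$, with $c$ integral, be valid on both sides of a split disjunction. Branch on $c\cdot x\le\lfloor c_0\rfloor$, and close the other child with that disjunction. Thus each rational split cut, and in particular each Chvátal–Gomory cut, costs at most two nodes. All columns are present from the start, so pricing is free.

A *Zykov operation* joins or identifies two non-adjacent vertices. The algorithms of [MT96, HLS05] branch between these two operations.

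Fix $0<p<1$. Let $k=k(n)$ be the largest integer with $\binom{n-1}{k-1}(1-p)^{\binom k2}\ge\ln^{30}n$, and set
$$t_n=\frac nk+\frac n{\ln^3n}.$$
An inequality is *local* if, for some set $U$ of at most $n^{0.8}$ vertices, it holds for all $(0,1)$-vectors covering $U$. Examples are $x(\Gamma(U))\ge\chi(G[U])$ and all Chvátal–Gomory cuts, of any rank, derived from the rows of $U$. We write whp for "with probability tending to one".

**Theorem 1** *Whp the following holds for $G=G(n,p)$, and for every graph obtained from $G$ by at most $\sqrt n$ Zykov operations. Every branching tree refuting $P(t_n)$ for $GC(Cov)$ has size greater than $2^{n^{1/150}}$, even if all local inequalities are added to the relaxation.*

Section 5.2 compares $t_n$ with $\chi_f(G)$ and $\chi(G)$. We derive Theorem 1 from a deterministic statement about the *Hall polytope*
$$\mathcal P=\{x\in[0,1]^N:\ x(\Gamma(U))\ge|U|\ \text{ for all } U\subseteq V,\ |U|\le D/4\},$$
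which is contained in the linear relaxation.

**Theorem 2** *Let $w$ be a sufficiently large integer, $4\le d\le w$, $1/w\le\eta\le1/2$, and let $D\ge w^{125}$ be an integer. Consider a covering instance with at least $D$ rows and $N\le2^w$ columns. Assume that each row lies in at most $2d$ columns and that*
$$|\Gamma(U)|\ge d|U|\quad\text{whenever } |U|\le D.\tag{1}$$
*Then no branching tree of size at most $2^w$ refutes $\{x\in\mathcal P:\ x(\mathcal S)\le(1+2\eta)N/d\}$.*

In Sections 3 and 4 we keep the assumptions of Theorem 2, and implicit constants are absolute. We set
$$\mu=\frac{1+\eta}d,\quad q=\frac{\eta\mu}{20},\quad s=w^5,\quad\Lambda=3w^7,\quad\kappa=w^8,\quad\sigma=w^{10},\quad T=w^{33},\quad\varepsilon=w^{-34}.$$
Note that $\mu\le3/8$, $q\ge1/(20w^2)$ and $N\ge w^{125}$.

We write $\|\cdot\|$ for the Euclidean norm, $e_S$ for a unit vector, $\circ$ for the coordinatewise product and $\pi_W$ for orthogonal projection onto $W$. The distance from a real number $r$ to $\mathbb Z$ is $\langle r\rangle$, and $\nu(\theta)=\operatorname{dist}(\theta,\mathbb Z^N)$. For $y\in\mathcal P$, let $\mathcal N(y)$ be the span of the normals of the constraints of $\mathcal P$ that are tight at $y$.

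## 3 Polyhedral results for the Hall polytope

### 3.1 Local rounding

For $U'\subseteq V$, let $\mathcal P(U')$ be the set of $x\in[0,1]^N$ with $x(\Gamma(U))\ge|U|$ for all $U\subseteq U'$. The next lemma is randomized pipage rounding [AS04, CVZ10], with a proof for completeness.

**Lemma 1** *For $y\in\mathcal P(U')$ there is a random $\tau\in\mathcal P(U')\cap\{0,1\}^N$ with mean $y$ such that $\Pr[\,|f\cdot(\tau-y)|>\lambda\|f\|\,]\le2e^{-\lambda^2}$ for all $f$ and all $\lambda>0$.*

**Proof.** Let $x\in\mathcal P(U')$ have a fractional coordinate $x_S$. If the constraints of $U_1$ and $U_2$ are tight, then
$$|U_1|+|U_2|=x(\Gamma(U_1\cup U_2))+x(\Gamma(U_1)\cap\Gamma(U_2))\ge x(\Gamma(U_1\cup U_2))+x(\Gamma(U_1\cap U_2))\ge|U_1|+|U_2|.$$
So the sets $\Gamma(U)\cap\operatorname{supp}x$ with $U$ tight form a family closed under union and intersection, and each has integer weight.

If $S$ lies in none of them, $x$ can move both ways along $e_S$. Otherwise, the columns lying in exactly the same members as $S$ form a difference of two nested members. Their weight is an integer, so one of them, $S'\neq S$, is also fractional, and $x$ can move both ways along $e_S-e_{S'}$. Move to an end of the feasible segment, with the probabilities that preserve the mean. The smallest face containing $x$ loses dimension, so starting from $y$ we reach an integer point $\tau$.

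If all entries of $f$ have the same sign, then $\prod_S(1+(e^{f_S}-1)x_S)$ is concave along these directions. Hence $\mathbb Ee^{f\cdot\tau}$ is at most its value under independent rounding, and Hoeffding's lemma gives $\mathbb Ee^{f\cdot(\tau-y)}\le e^{\|f\|^2/8}$. For general $f$, the Cauchy–Schwarz inequality applied to its positive and negative parts gives the bound $e^{\|f\|^2/4}$. Markov's inequality concludes. ■

Consequently, an inequality valid for all $(0,1)$-covers of some set of at most $D/4$ rows is valid for $\mathcal P$.

### 3.2 Closed frames

For a rational subspace $W$, let $\det W\ge1$ be the determinant of the lattice $W\cap\mathbb Z^N$. Adding an integer vector $a\notin W$ multiplies $\det W$ by at most $\operatorname{dist}(a,W)$. If $\dim W=r$ and $0<\rho\le1$, the torus $W/(W\cap\mathbb Z^N)$ contains at most
$$\det W\cdot(\sqrt r/\rho)^r\tag{2}$$
points at mutual distance at least $\rho$. Indeed, the open balls of radius $\rho/2$ around them are embedded and disjoint, and each contains an open cube of side $\rho/\sqrt r$.

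A *frame* consists of a set $F_0$ of columns, a set $U_0$ of rows, and a rational subspace $W$ that contains $e_S$ for every $S$ in $F=F_0\cup\Gamma(U_0)$. The linear forms in $W$ are those whose values will be fixed. Let $C=\mathcal S\setminus F$ and $W_C=W\cap\mathbb R^C$. Then $W=\mathbb R^F\oplus W_C$ and $\det W_C=\det W$. The frame is *closed* if:

- **(C1)** $\operatorname{dist}(a,W)\ge1/2$ for all $a\in\mathbb Z^N\setminus W$;
- **(C2)** if $\theta\in W_C$ and $\nu(\theta)^2\le T$, then $\langle\theta_S\rangle\le\varepsilon$ for all $S$;
- **(C3)** $\mu|\Gamma(U)\setminus F|\ge(1+\eta/2)|U|$ for all $U\subseteq V\setminus U_0$ with $|U|\le D/2$.

Condition (C3) is an expansion closure of the kind used in proof complexity [AR01]. The trivial frame, with $W=\{0\}$ and $F_0=U_0=\emptyset$, is closed. An *extension* adds to $W$ at most $8w^2$ integer vectors of norm at most $2N^2$, and adds at most $w^{32}$ columns to $F_0$. Whenever $F$ grows, the new unit vectors are added to $W$.

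**Lemma 2** *Start from the trivial frame and perform at most $2w+1$ extensions, chosen adaptively. After each one the frame can be enlarged to a closed frame, in such a way that at all times*
$$\dim W_C=O(w^4),\qquad\log\det W=O(w^4),\qquad|U_0|\le D/4.$$

**Proof.** After each extension, apply the following rules as long as possible.

1. If $a$ violates (C1), add $a$ to $W$.
2. If $\theta$ violates (C2), add to $F_0$ all $S$ with $\langle\theta_S\rangle\ge\varepsilon/(2s)$.
3. If $U$ violates (C3), add $U$ to $U_0$.

Apart from the unit vectors of $F$, the extensions add $O(w^3)$ vectors and raise $\log\det W$ by $O(w^4)$ in total. Unit vectors do not raise the determinant, and rule 1 at least halves it. So rule 1 is applied $O(w^4)$ times, and the first two bounds follow. By (2), at all times
$$\text{fewer than }2^s\text{ points of }W_C\text{ can have all differences }\theta\text{ with }\nu(\theta)\ge\varepsilon/2.\tag{3}$$

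The process splits into $O(w^4)$ phases during which only rules 2 and 3 are applied. Suppose rule 2 is applied $s$ times in one phase, to $\theta^1,\dots,\theta^s$, with $\langle\theta^i_{S_i}\rangle>\varepsilon$. On the columns then outside $F$, each $\theta^i$ agrees with a vector $\tilde\theta^i$ of the space $W_C$ at the start of the phase. For $i<j$ we have $\langle\tilde\theta^i_{S_j}\rangle<\varepsilon/(2s)$. Take two different subsets of $\{1,\dots,s\}$, and let $j$ be the largest index in their symmetric difference. The corresponding sums of the $\tilde\theta^i$ differ, modulo 1, by more than $\varepsilon/2$ in coordinate $S_j$. This contradicts (3).

Each use of rule 2 adds at most $4s^2T/\varepsilon^2=4w^{111}$ columns, so $|F_0|=O(w^{120})$. Finally, all steps preserve the inequality $\mu|\Gamma(U_0)\setminus F_0|\le(1+\eta/2)|U_0|$. By induction $|U_0|\le D$ after a use of rule 3, and then (1) gives $|U_0|\le2\mu|F_0|/\eta\le D/4$. ■

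From now on, all closed frames are obtained through Lemma 2.

### 3.3 Rounding under linear equations

In this subsection, fix a closed frame and a point $y$ with
$$y\in\mathcal P\cap(\mathbb Z^N+W^\perp),\qquad\|(y-\mu\mathbf 1)_C\|\le w^{13}.\tag{4}$$
In particular, $y$ is integral on $F$. We first isolate the columns on which $y$ has little slack.

**Lemma 3** *There are $X\subseteq C$ and $U_1\subseteq V$, with $|X|\le w^{32}$ and $\Gamma(U_1)\subseteq F\cup X$, such that, writing $C_1=C\setminus X$:*

1. *$|y_S-\mu|\le q$ for all $S\in C_1$;*
2. *$y^-=y-q\mathbf 1_{C_1}$ belongs to $\mathcal P$;*
3. *every $U$ whose constraint in $\mathcal P$ is tight at $y$ is contained in $U_1$.*

*In particular, $\mathcal N(y)\subseteq\mathbb R^{F\cup X}$.*

**Proof.** Let $B=\{S\in C:|y_S-\mu|>q\}$, so that $|B|\le400w^{30}$. Choose a maximal $U_*\subseteq V\setminus U_0$ with $|U_*|\le D/2$ and
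$$\mu|\Gamma(U_*)\setminus(F\cup B)|\le(1+\eta/4)|U_*|.$$
By (C3), $|U_*|\le4\mu|B|/\eta\le D/4$. Put $U_1=U_0\cup U_*$ and $X=(B\cup\Gamma(U_*))\setminus F$. Then $|X|\le|B|+2d|U_*|\le w^{32}$.

By maximality, $\mu|\Gamma(U)\cap C_1|\ge(1+\eta/4)|U|$ for all $U\subseteq V\setminus U_1$ with $|U|\le D/4$. Hence every $U$ with $|U|\le D/4$ satisfies
$$y^-(\Gamma(U))\ge y(\Gamma(U\cap U_1))+(\mu-2q)|\Gamma(U\setminus U_1)\cap C_1|\ge|U\cap U_1|+\left(1-\tfrac\eta{10}\right)\left(1+\tfrac\eta4\right)|U\setminus U_1|.$$
This is at least $|U|$, and is larger if $U\not\subseteq U_1$. ■

We now round $y$ while keeping the value of every form in $W$ exactly. The use of a local limit theorem to prove existence follows Kuperberg, Lovett and Peled [KLP17]. We also need Banaszczyk's transference theorem [Ban93]: for a lattice of dimension $m$, the covering radius times the length of a shortest nonzero dual vector is at most $m/2$.

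**Proposition 1** *Let $U_1\subseteq U'\subseteq V$ with $|U'|\le D/4$, and let $\mathcal F$ be a set of at most $2^{3w}$ vectors. There is $\zeta\in\mathcal P(U')\cap\{0,1\}^N$ such that $\zeta-y\perp W+\mathcal N(y)$ and $|f\cdot(\zeta-y)|\le\Lambda\|f\|$ for all $f\in\mathcal F$.*

**Proof.** We round $y^-$ by Lemma 1 and then add random columns.

*Step 1: nearly integral forms.* Let $\Theta=\{\theta\in W_C:\nu(\theta)^2\le T\}$. By (C2), each $\theta\in\Theta$ is an integer vector plus a *residual* $\xi\in\mathbb R^C$ with $\|\xi\|^2\le T$ and $\|\xi\|_\infty\le\varepsilon$. Let $W^+$ be spanned by $W_C$ and all residuals.

Suppose that $s$ residuals are linearly independent modulo $W_C$. Any nonzero $\{0,\pm1\}$-combination of the corresponding elements of $\Theta$ has the form $\theta=a+\xi$, with $a\in\mathbb Z^N\setminus W$ and $\|\xi\|_\infty\le s\varepsilon<1/2$. Then
$$\nu(\theta)=\|\xi\|\ge\operatorname{dist}(a,W)\ge1/2,$$
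so the $2^s$ subset sums contradict (3). Thus $W^+$ arises from $W_C$ by adding fewer than $s$ integer vectors, each within distance $\sqrt T$ of $W_C$. It follows that $\dim W^+\le2s$ and $\log\det W^+=O(s\log w)$. By (2), the torus of $W^+$ has a 1-net of at most $2^{w^6}$ points.

*Step 2: an integer target.* Let $Y=W^+\cap W^\perp$ and $M=\mathbb Z^N\cap W^\perp$. The dual of $M$ in $W^\perp$ is $\pi_{W^\perp}\mathbb Z^N$, so the dual of the lattice $\pi_YM$ is $Y\cap\pi_{W^\perp}\mathbb Z^N$. By (C1), its nonzero vectors have length at least $1/2$. Hence $\pi_YM$ has covering radius at most $s$. By (4), there is $\zeta_0\in\mathbb Z^N$ with
$$\zeta_0-y\in W^\perp,\qquad\|\pi_{W^+}(\zeta_0-y)\|\le s.$$

*Step 3: the first rounding.* Let $\tau$ be given by Lemma 1 for $y^-$ and $U'$. Put $h_S=q/(1-y^-_S)\in[q,2q]$ for $S\in C_1$, and $h_S=0$ otherwise. Let $C_2=\{S\in C_1:\tau_S=0\}$ and $\bar m=\tau+h\circ(\mathbf 1-\tau)$. Then
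$$\bar m-y=(\mathbf 1-h)\circ(\tau-y^-).$$
By a union bound, we may fix an outcome $\tau$ satisfying $|f\cdot(\tau-y^-)|\le w^4\|f\|$ for the following vectors $f$:

- the products of $\mathbf 1-h$ with the members of $\mathcal F$ and of an orthonormal basis of $W^+$;
- the vectors $(\langle\theta_S\rangle^2)_{S\in C_1}$, for $\theta$ in the net.

In particular, $v=\pi_{W^+}(\zeta_0-\bar m)$ has norm at most $s+w^4\sqrt{2s}\le w^7$.

Put $\nu_2(\theta)^2=\sum_{S\in C_2}\langle\theta_S\rangle^2$. Since $y^-\le3/8$ on $C_1$, a net point with $\nu=\nu(\theta)\ge\sqrt T-1$ has
$$\nu_2(\theta)^2\ge\tfrac58\left(\nu^2-|X|/4\right)-w^4\nu/2\ge\nu^2/2.$$
Both $\nu$ and $\nu_2$ are 1-Lipschitz on the torus. Therefore
$$\nu_2(\theta)\ge\nu(\theta)/2\quad\text{for all }\theta\in W^+\text{ with }\nu(\theta)\ge\sqrt T.\tag{5}$$

*Step 4: adjusting the mean.* We claim that some $g\in\mathbb R^{C_2}$, with $\|g\|\le2w^7$ and $\|g\|_\infty\le q/2$, satisfies
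$$|\xi\cdot(v-g)|\le1/100\quad\text{for all residuals }\xi.\tag{6}$$
The set of residuals is bounded and symmetric. By the minimax theorem it suffices, for each $\xi$ in its closed convex hull, to find such a $g$ with $\xi\cdot(v-g)\le1/100$.

If $\|\xi\|\le1/(100w^7)$, take $g=0$. Otherwise all entries of $\sqrt T\xi/\|\xi\|\in W^+$ are smaller than $1/2$ in absolute value, and (5) gives $\|\xi_{C_2}\|\ge\|\xi\|/2$. Take $g=2w^7\xi_{C_2}/\|\xi_{C_2}\|$. Then $\xi\cdot g\ge w^7\|\xi\|\ge\xi\cdot v$ and $\|g\|_\infty\le400w^{14}\varepsilon\le q/2$. This proves the claim.

*Step 5: the second rounding.* Obtain $\zeta$ from $\tau$ by setting each coordinate $S\in C_2$ to 1, independently, with probability $m_S=h_S+g_S\in[q/2,1/2]$. Thus $\mathbb E\zeta=\bar m+g$.

Since $\zeta\ge\tau$, we have $\zeta\in\mathcal P(U')$. By Lemma 3, each constraint tight at $y$ is a constraint of $\mathcal P(U')$ supported on $F\cup X$. It is tight at $y^-$, hence at $\tau$, and hence at $\zeta$. So $\zeta-y\perp\mathcal N(y)$, and $\zeta=y=\zeta_0$ on $F$. Integrating over the torus of $W_C$ with its uniform probability measure,
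$$\Pr[\zeta-y\in W^\perp]=\int\varphi(\theta)\,d\theta,\qquad\varphi(\theta)=\mathbb E\,e^{2\pi i\theta\cdot(\zeta-\zeta_0)}.$$
We have $|1-m_S+m_Se^{2\pi i\theta_S}|^2\le1-4q\langle\theta_S\rangle^2$. By (5), it follows that $|\varphi(\theta)|\le e^{-qT/2}$ for $\theta\notin\Theta$. For $\theta\in\Theta$ with residual $\xi$, Taylor expansion gives
$$\varphi(\theta)=\exp\Big(2\pi i\,\xi\cdot(g-v)-2\pi^2\sum_{S\in C_2}m_S(1-m_S)\xi_S^2+O(\varepsilon T)\Big).$$
As $\varepsilon T=1/w$, (6) shows that $\operatorname{Re}\varphi>0$ on $\Theta$, and that $\operatorname{Re}\varphi\ge1/4$ on the ball $\|\theta\|<1/2$. With $r=\dim W_C$, this ball has measure at least $r^{-r/2}/\det W\ge2^{-s}$. Hence
$$\Pr[\zeta-y\in W^\perp]\ge2^{-s-2}-e^{-qT/2}\ge2^{-2s}.$$

By Hoeffding's inequality, $|f\cdot(\zeta-\mathbb E\zeta)|\le w^4\|f\|$ for all $f\in\mathcal F$, except with probability at most $2^{3w+1}e^{-2w^8}<2^{-2s}$. Some outcome therefore has both properties. It satisfies $|f\cdot(\zeta-y)|\le(2w^4+2w^7)\|f\|\le\Lambda\|f\|$. ■

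## 4 A lower bound for branching trees

We construct nested convex regions, none of which a single disjunction can refute. Each step will let us discard about a third of the tree.

### 4.1 Depth

Let $K$ be a polyhedron and $\gamma$ a spherical Gaussian probability measure with any center. Following Tukey [Tuk75], define the *depth* of $y$ in $K$ as the infimum of $\gamma(K\cap H)$ over the closed halfspaces $H$ containing $y$. A point of positive depth lies in $K$. The points of depth at least $e^{-L}$ form a convex set. If $\gamma$ has standard deviation $\rho$ in each coordinate, this set lies within distance $\rho\sqrt{2L}$ of the center of $\gamma$.

**Lemma 4** *If an open halfspace $H$ contains no point of depth at least $\alpha$, then $\gamma(K\cap H)\le(N+1)\alpha$.*

**Proof.** Every point of $H$ lies in an open halfspace $H'$ with $\gamma(K\cap H')<\alpha$. By Helly's theorem applied to their complements, any compact convex subset of $H$ is covered by $N+1$ such halfspaces. Now let these subsets exhaust $H$. ■

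The next lemma says that $K$ is thin around a deep point in only a few directions.

**Lemma 5** *Let $K$ be given by inequalities $f\cdot x\le b_f$, let $\gamma$ have standard deviation $\rho$, and let $y$ have depth at least $e^{-L}$. There is a subspace $E$ of dimension at most $L$ such that $b_f-f\cdot y\ge(\rho/3)\operatorname{dist}(f,E)$ for all $f$.*

**Proof.** Start with $E=\{0\}$ and add a violating $f$ to $E$ as long as one exists. Let $f_1,\dots,f_m$ be the vectors added, each scaled to be at distance 1 from the span of its predecessors. Their Gram determinant is 1, and their slacks at $y$ are below $\rho/3$.

On $K\cap\{x:\sum_if_i\cdot(x-y)\ge0\}$, the $m$ slacks are nonnegative and have sum at most $m\rho/3$. They thus lie in a simplex of volume at most $(e\rho/3)^m$. Their joint density under $\gamma$ is at most $(2\pi\rho^2)^{-m/2}$. Hence $e^{-L}\le\big(e/(3\sqrt{2\pi})\big)^m\le e^{-m}$. ■

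### 4.2 States

Given a frame and a system $\mathcal K$ of inequalities $f\cdot x\le b_f$, put
$$K(r)=\{x:\ f\cdot x\le b_f-r\operatorname{dist}(f,W)\ \text{ for all inequalities of }\mathcal K\}.$$
If $e\in W^\perp$, then $K(r)+e\subseteq K(r-\|e\|)$.

For $0\le j\le2w+1$, let $L_j=1+3wj\le7w^2$. A *state of level $j$* consists of a closed frame obtained by $j$ extensions, a point $z$, a system $\mathcal K$ and a spherical Gaussian measure $\gamma$, such that:

- **(S1)** $z\in\mathcal P\cap(\mathbb Z^N+W^\perp)$ and $\|(z-\mu\mathbf 1)_C\|\le10jw^{11}$;
- **(S2)** $|\mathcal K|\le1+j2^w$, and $\gamma$ has standard deviation $(1-\frac1{10w})^j\sigma$, which is at least $\sigma/2$;
- **(S3)** $z$ has depth at least $e^{-L_j}$ in $K(4\kappa)$.

Let $P_0=\mathcal P\cap(z+W^\perp)$. The *region* of the state is $\mathcal R=P_0\cap K(0)$, and it contains $z$. Note that $\gamma$ measures only the system $\mathcal K$ and is not confined to the unit cube.

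The following lemma restores the margin $4\kappa$ after most of it has been used.

**Lemma 6** *Consider a state of level $j\le2w$, a system $\mathcal K'\supseteq\mathcal K$ with at most $2^w$ new inequalities, and a vector $u$. Let $y\in P_0$ satisfy $\|y-z\|\le9w^{11}$ and have depth at least $e^{-L_{j+1}}$ in $K'(\kappa)$ for some translate of $\gamma$. Then there is a state of level $j+1$, with system $\mathcal K'$ and subspace $W'\supseteq W+\mathcal N(y)$, whose region $\mathcal R'$ lies in $\mathcal R$ and satisfies*
$$x-y\perp W+\mathcal N(y),\qquad|u\cdot(x-y)|\le\kappa\|u\|\qquad\text{for all }x\in\mathcal R'.\tag{7}$$

**Proof.** *The new frame.* The point $y$ satisfies (4), so Lemma 3 gives $X$ and $U_1$. Lemma 5, applied to $K'(\kappa)$, gives a subspace $E$ of dimension at most $7w^2$ with
$$b_f-f\cdot y\ge\kappa\operatorname{dist}(f,W)+(\sigma/6)\operatorname{dist}(f,E)\quad\text{throughout }\mathcal K'.\tag{8}$$
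Take an orthonormal basis of $\pi_{W^\perp}E$, together with $u/\|u\|$ if $u\ne0$. Multiply these vectors by $N^2$, round them to integer vectors and add them to $W$. Add $X$ to $F_0$ and close the frame. We use primes for the new frame.

Each of the unit vectors just taken is within $N^{-3/2}$ of $W'$. Hence, for all $f$,
$$\operatorname{dist}(f,W')\le\operatorname{dist}(f,E)+\operatorname{dist}(f,W)/N,\qquad\operatorname{dist}(u,W')\le\|u\|/N.\tag{9}$$
Moreover $\mathcal N(y)\subseteq W'$. Since $\Gamma(U_1)\subseteq F'$, condition (C3) forces $U_1\subseteq U_0'$.

*The new point.* Apply Proposition 1, for the old frame, with $U'=U_0'$. Let $\mathcal F$ consist of the vectors $\pi_{W'}\pi_{W^\perp}f$ for $f$ in $\mathcal K'$, the vector $\pi_{W'}u$, all vectors $\pi_{W'}e_S$, and an orthonormal basis of $W'_{C'}$. With the resulting $\zeta$, set
$$z'=y+\pi_{W'}(\zeta-y).$$
Then $z'\in\zeta+W'^\perp$, so $z'=\zeta$ on $F'$. Also $z'-y\perp W+\mathcal N(y)$, and
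$$|u\cdot(z'-y)|\le\Lambda\|u\|,\qquad|f\cdot(z'-y)|\le\Lambda\operatorname{dist}(f,W)\ \text{ throughout }\mathcal K'.\tag{10}$$
We have $\|(z'-y)_{C'}\|=O(\Lambda w^2)\le w^{11}$, which gives the norm bound in (S1).

Condition (C2), applied to the vectors of norm $1/2$ in $W'_{C'}$, shows that $\|\pi_{W'}e_S\|\le2\varepsilon$ for $S\in C'$. For these columns, $|z'_S-\mu|\le q+2\Lambda\varepsilon\le2q$. By (C3), every $U$ with $|U|\le D/4$ then satisfies
$$z'(\Gamma(U))\ge\zeta(\Gamma(U\cap U_0'))+\left(1-\tfrac\eta{10}\right)\left(1+\tfrac\eta2\right)|U\setminus U_0'|\ge|U|.$$
So $z'\in\mathcal P$, and (S1) holds.

*The new measure.* By (10), $K'(\kappa)+(z'-y)\subseteq K'(0)$. After translating the measure by $z'-y$, the point $z'$ therefore has depth at least $e^{-L_{j+1}}$ in $K'(0)$. By (8), (9) and (10),
$$b_f-f\cdot z'\ge(\kappa/2)\operatorname{dist}(f,W)+(\sigma/6)\operatorname{dist}(f,E)\ge(\sigma/6)\operatorname{dist}(f,W').$$
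Now shrink both $K'(0)$ and the measure toward $z'$ by the factor $1-\frac1{10w}$. The depth of $z'$ does not change. Each right-hand side drops by at least $\frac\sigma{60w}\operatorname{dist}(f,W')\ge4\kappa\operatorname{dist}(f,W')$. The shrunken polyhedron thus lies in $K'(4\kappa)$, defined with respect to $W'$. This proves (S2) and (S3) for the system $\mathcal K'$.

Clearly $\mathcal R'\subseteq\mathcal R$. For $x\in\mathcal R'$ we have $x-z'\in W'^\perp$ and $\|x-z'\|\le\sqrt N$. So (7) follows from (9) and (10). ■

The next lemma is the reason why no bound on coefficients is needed.

**Lemma 7** *For $y_0\in P_0$ and $a\in\mathbb R^N$, there are $y\in P_0$ and $u\in\mathbb R^N$ with*
$$\|y-y_0\|\le\kappa,\qquad a-u\in W+\mathcal N(y),\qquad a\cdot(y-y_0)\ge\kappa\|u\|.$$

**Proof.** The normal cone of $P_0$ at a point $y$ lies in $W+\mathcal N(y)$. For $\lambda\ge0$, let $y(\lambda)$ be the point of $P_0$ nearest to $y_0+\lambda a$. It depends continuously on $\lambda$.

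If $\|y(\lambda)-y_0\|=\kappa$ for some $\lambda$, take $y=y(\lambda)$ and $u=(y-y_0)/\lambda$. Then $a-u$ is in the normal cone at $y$, so $a\cdot(y-y_0)\ge u\cdot(y-y_0)=\kappa\|u\|$. Otherwise let $y$ be a limit point of $y(\lambda)$ as $\lambda\to\infty$. It maximizes $a\cdot x$ over $P_0$, and we take $u=0$. ■

**Proposition 2** *Let $\mathcal R$ be the region of a state of level $j\le2w$, and let $Q$ be defined by at most $2^w$ linear inequalities. Some state of level $j+1$ has its region contained in $\mathcal R\cap Q$ or in $\mathcal R\setminus Q$.*

**Proof.** Put $\alpha=e^{-L_{j+1}}$, and let $Z$ be the set of points of depth at least $\alpha$ in $K(4\kappa)$. It is convex, contains $z$, and has diameter at most $8w^{11}$. Let $Z^+=Z+\{e\in W^\perp:\|e\|\le2\kappa\}$.

*Case 1: some $y_0\in Z^+\cap P_0$ violates an inequality $a\cdot x\le b$ of $Q$.* Take $y$ and $u$ from Lemma 7. Then $y$ differs from a point of $Z$ by a vector of $W^\perp$ of norm at most $3\kappa$. So $\|y-z\|\le9w^{11}$, and $y$ has depth at least $\alpha$ in $K(\kappa)$ for a translate of $\gamma$. Apply Lemma 6 with $\mathcal K'=\mathcal K$. By (7), every $x\in\mathcal R'$ satisfies
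$$a\cdot x=a\cdot y+u\cdot(x-y)\ge a\cdot y_0>b.$$

*Case 2: $Z^+\cap P_0\subseteq Q$.* Consider an inequality $a\cdot x\le b$ of $Q$ for which $A=\{x\in P_0:a\cdot x>b\}$ is nonempty. The convex sets $A$ and $Z^+$ are disjoint. Choose $f\ne0$ and $c$ with $f\cdot x\le c$ on $Z^+$ and $f\cdot x\ge c$ on $A$. Then $f\cdot x\le c-2\kappa\operatorname{dist}(f,W)$ on $Z$, and Lemma 4 gives
$$\gamma\big(K(4\kappa)\cap\{x:f\cdot x>c-2\kappa\operatorname{dist}(f,W)\}\big)\le(N+1)\alpha<e^{-L_j}.$$
By (S3), it follows that $f\cdot z<c$. So $f$ is not constant on $P_0$, and $\operatorname{dist}(f,W)>0$. Add to $\mathcal K$ the inequality $f\cdot x\le c-\kappa\operatorname{dist}(f,W)$, which excludes $A$.

Doing this for all inequalities of $Q$ gives a system $\mathcal K'$ with $P_0\cap K'(0)\subseteq Q$. The depth of $z$ in $K'(\kappa)$ is at least $e^{-L_j}-2^w(N+1)\alpha\ge\alpha$. Apply Lemma 6 with $y=z$ and $u=0$. ■

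**Proposition 3** *The region of a state of level $j\le2w$ is not contained in any slab $\{x:b<a\cdot x<b+1\}$ with $a\in\mathbb Z^N$ and $b\in\mathbb Z$.*

**Proof.** Suppose it is, and apply Lemma 7 with $y_0=z$. The point $y$ has depth at least $e^{-L_j}$ in $K(3\kappa)$ for a translate of $\gamma$. In particular $y\in\mathcal R$, so $\kappa\|u\|\le a\cdot(y-z)<1$.

Apply Lemma 6 with $\mathcal K'=\mathcal K$. Since $a-u\in W'$, we have $\operatorname{dist}(a,W')<1/2$, and (C1) gives $a\in W'$. By (S1), $a\cdot z'$ is then an integer. But $z'\in\mathcal R$, a contradiction. ■

### 4.3 Proof of Theorem 2

Take the trivial frame and $z=\mu\mathbf 1$. Let $\mathcal K$ be the single inequality $x(\mathcal S)\le(1+2\eta)N/d$, and let $\gamma$ have center $z$ and standard deviation $\sigma$. The point $z$ lies in $K(4\kappa)$, at distance $\eta\sqrt N/d-4\kappa\ge10\sigma$ from its boundary. So this is a state of level 0, and its region is the set in the theorem.

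Suppose a tree of size $m\le2^w$ refutes the current region. We split it in the usual balanced way, as in [IPU94]. If $m\ge2$, take a deepest node whose subtree has size greater than $(2m+1)/3$, and let $v$ be its child with the larger subtree. Both the subtree at $v$ and the tree obtained by making $v$ a leaf have size at most $(2m+1)/3$.

Apply Proposition 2 to $Q_v$. If the new region lies in $Q_v$, the first of these two trees refutes it. If it avoids $Q_v$, the second does. In either case $m-1$ is multiplied by at most $2/3$.

After at most $2w$ steps, a region is refuted by a tree of size at most one. That region is empty or lies in an open slab between the two sides of a disjunction, contrary to Proposition 3. ■

## 5 Exact coloring algorithms on random graphs

In this section constants may depend on $p$. Put
$$\beta=\frac1{1-p},\quad a_n=2\log_\beta n-2\log_\beta\log_\beta n-2\log_\beta2,\quad d_0=\ln^{30}n,\quad\eta=\ln^{-3}n.$$
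Let $\delta_j(n)=\binom{n-1}{j-1}\beta^{-\binom j2}$ be the expected number of stable $j$-sets containing a given vertex. For $j=\Theta(\ln n)$, Stirling's formula gives $\log_\beta\delta_j(n)=(j-1)(\log_\beta(en/j)-j/2+o(1))$. Hence
$$k=\lfloor a_n+2/\ln\beta+o(1)\rfloor.\tag{11}$$
The same estimate shows that whp the stability number satisfies $\alpha(G)<2k-1$.

### 5.1 An expanding family of stable sets

**Lemma 8** *Whp $G(n,p)$ has a family $\mathcal H$ of stable $k$-sets such that:*

1. *any two members share at most one vertex;*
2. *every vertex lies in at most $(1+\eta)d_0$ members, and all but $O(n/\ln^7n)$ vertices lie in at least $(1-\eta)d_0$;*
3. *for every $U$ with $|U|\le n^{0.9}$, at most $20|U|$ members have two or more vertices in $U$.*

**Proof.** Select each stable $k$-set independently with probability $\rho=d_0/\delta_k(n)\le1$. Given that a particular set is selected, the expected number of selected sets sharing exactly $i<k$ vertices with it is
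$$\Delta_i=\rho\binom ki\binom{n-k}{k-i}\beta^{-\binom k2+\binom i2}.$$
For $2\le i\le3k/4$, and for $1\le j<k/4$ respectively,
$$\Delta_i\le d_0n\Big(\frac{k^2\beta^{(i-1)/2}}{n-k}\Big)^i\le n^{-1+o(1)},\qquad\Delta_{k-j}\le\big(kn\beta^{-3k/4}\big)^j\le n^{-1/2+o(1)}.$$
In the first bound the bracket is $n^{-1+o(1)}$ for $i\le8$, and is at most $n^{-1/4+o(1)}$ throughout. So $\Delta=\sum_{i=2}^{k-1}\Delta_i\le n^{-1/2+o(1)}$. By Markov's inequality, whp at most $n^{2/3}$ selected sets share two or more vertices with another one.

Let $\deg v$ count the selected sets containing $v$. Sets sharing at most one vertex are selected independently, so $\deg v$ has mean $d_0$ and variance at most $d_0(1+\Delta)$. Hence whp
$$\Phi=\sum_v|\deg v-d_0|\le n\ln^{16}n.$$
Delete the sets that share two or more vertices with another one, and the sets containing a vertex of degree above $(1+\eta)d_0$. At most $n^{2/3}+2\Phi/\eta$ sets are deleted. Afterwards $\sum_v|\deg v-d_0|=O(n\ln^{20}n)$. Since $\eta d_0=\ln^{27}n$, properties 1 and 2 follow.

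If $|U|=u$, the expected number of selected sets with two or more vertices in $U$ is at most $u^2d_0k/n$. Sets that pairwise share at most one vertex are selected mutually independently. So property 3 fails with probability at most
$$\sum_{1\le u\le n^{0.9}}n^u\Big(\frac{e\,u\,d_0k}{20n}\Big)^{20u}=o(1).\qquad■$$

**Proof of Theorem 1.** Assume the conclusions of Lemma 8 and $\alpha(G)<2k-1$. Let $G'$ arise from $G$ by at most $\sqrt n$ Zykov operations. These involve a set $Y$ of at most $2\sqrt n$ vertices of $G$. The graph $G-Y$ is an induced subgraph of $G'$, and $\alpha(G')\le\alpha(G)$.

Remove from $\mathcal H$ the members meeting $Y$. All but $O(n/\ln^7n)$ vertices of $G'$ still lie in at least $(1-\eta)d_0$ members. Cover the other vertices by a family $\mathcal S_0$ of $O(n/\ln^7n)$ maximal stable sets of $G'$. The set $V'$ of vertices not covered by $\mathcal S_0$ has size at least $n/2$.

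Extend each $S\in\mathcal H$ to a maximal stable set $\hat S$ of $G'$. These extensions are distinct, because the union of two members has at least $2k-1$ vertices. Consider the covering instance with rows $V'$ and one column $S\cap V'$ for each $S$ with $\hat S\notin\mathcal S_0$. The omitted members do not meet $V'$. So, with $d=(1-2\eta)d_0$, every $U\subseteq V'$ of size at most $D=\lfloor n^{0.9}\rfloor$ satisfies
$$|\Gamma(U)|\ge\big((1-\eta)d_0-20k\big)|U|\ge d|U|.$$
Theorem 2 applies with $w=\lceil n^{1/150}\rceil$.

In $GC(Cov)$ for $G'$, set the variables of $\mathcal S_0$ to 1, keep those of the other sets $\hat S$, and set the rest to 0. This turns a branching tree for $G'$ into one of the same size for the covering instance. Since $N\le(1+\eta)d_0n/k$,
$$|\mathcal S_0|+(1+2\eta)N/d\le n/k+O(n/\ln^4n)\le t_n.$$
Thus the set in Theorem 2 is mapped into $P(t_n)$. By Lemma 1, its image also satisfies all local inequalities. No tree of size at most $2^w$ refutes it. ■

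### 5.2 Comparison with $\chi_f(G)$ and $\chi(G)$

Panagiotou and Steger [PS09] proved that whp $\chi(G)\ge n/(a_n+o(1))$. Heckel [Hec18] showed that this is sharp for $p\le1-e^{-2}$.

**Proposition 4** *Let $0<p<1-e^{-2}$ be fixed and $G=G(n,p)$. Whp*
$$\chi_f(G)\le t_n\le\chi(G)-\Big(\frac2{\ln\beta}-1-o(1)\Big)\frac n{4\log_\beta^2n},$$
*where $2/\ln\beta>1$. Along a set of integers $n$ of density one, whp also $\chi_f(G)\ge t_n-O(n/\ln^3n)$.*

**Proof.** By Theorem 1, $P(t_n)$ is nonempty, which gives the first inequality. The second follows from (11) and [PS09].

Suppose that $\delta_{k+1}(n)\le\ln^{-3}n$. Then whp at most $n/\ln^2n$ vertices lie in a stable $(k+1)$-set. Give these vertices weight 0 and all others weight $1/k$. Every stable set has weight at most 1, so by duality $\chi_f(G)\ge n/k-O(n/\ln^3n)$.

Every other $n$ satisfies $\ln^{-3}n<\delta_{k+1}(n)<\ln^{30}n$. On an interval $[x,2x]$, the function $k$ takes $O(1)$ values. For each fixed value, $\delta_{k+1}(n')/\delta_{k+1}(n)\ge(n'/n)^k$ when $n'>n$. So these exceptional $n$ lie in $O(1)$ intervals of length $o(x)$. ■

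We now allow Zykov branching as well. Consider an algorithm that builds a Zykov tree and closes each leaf by branch-and-cut on $GC(Cov)$ for the graph at that leaf. As in [HLS05], cuts are not inherited across Zykov branchings.

**Corollary 1** *Let $0<p<1-e^{-2}$ be fixed. Whp every such algorithm uses at least $\frac12\,2^{n^{1/150}}$ branchings and split cuts to determine $\chi(G(n,p))$. For fixed $0<c<1$, and along a set of $n$ of density one, whp as many are needed to prove $\chi(G)>\chi_f(G)+c\,(\chi(G)-\chi_f(G))$.*

**Proof.** By Proposition 4, both tasks require refuting $P(t_n)$ at every leaf of the Zykov tree. If some leaf has depth at most $\sqrt n$, Theorem 1 applies to it. Otherwise the tree has at least $2^{\sqrt n}$ leaves. ■

### 5.3 Clique and odd hole inequalities for the packing formulation

The formulation $GC(Pack)$ of [HLS05] maximizes $\sum(|S|-1)x_S$ over the stable sets of size at least two, with each vertex covered at most once. Subtracting the value of a relaxation from $n$ gives a lower bound on $\chi(G)$. Two stable sets are adjacent in the *conflict graph* if they intersect.

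**Proposition 5** *For fixed $0<p<1$, whp the linear relaxation of $GC(Pack)$ for $G(n,p)$, with all clique and odd hole inequalities of the conflict graph added, gives a lower bound of at most $n/k+3n/\ln^3n$.*

**Proof.** Put $x_S=1/((1+\eta)d_0)$ on the family $\mathcal H$ of Lemma 8, and $x_S=0$ elsewhere. The vertex constraints hold. The odd hole inequalities hold because all $x_S\le1/3$.

Consider pairwise intersecting members of $\mathcal H$ with no common vertex. Any vertex $v$ is missed by one of them, and those containing $v$ meet this one in distinct vertices. So $v$ lies in at most $k$ of them, and there are at most $k^2\le d_0$ in all. Hence all clique inequalities hold. Finally, the objective value is at least $(1-1/k)(1-3\eta)n$. ■

## 6 Conclusion

On random graphs of fixed density below $1-e^{-2}$, the covering formulation leaves a gap of at least a constant times $n/\ln^2n$. For almost all $n$, no choice of $2^{n^{o(1)}}$ split cuts and disjunctions closes a fixed fraction of it. The small gains from cuts reported in [HLS05] thus have an asymptotic counterpart that holds for every separation routine producing split cuts. Our bounds say nothing about graphs of the sizes tested there, and the exponent $1/150$ has not been optimized.

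Two questions remain open. One is the true exponent. The other is whether Theorem 1 holds for general disjunctions on the packing and partitioning formulations, for which we know no substitute for the Hall polytope.
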